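\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\stab}{\stackrel{st}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Central Limit Theorem for Pre-Averaging
Kernel Estimators of Spot Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

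\begin{document}
\maketitle

\begin{abstract}
Figueroa-L\'opez and Wu established a stable central limit theorem for kernel
estimators of spot volatility built from pre-averaged returns. It allows for
microstructure noise, leverage, jumps, and two-sided kernels with unbounded
support. We give a short, self-contained proof. Up to negligible terms, the
estimation error is one discrete martingale whose variance concentrates at a
single time, and this concentration alone makes the convergence stable. No block
splitting or limit theorem for discretized processes is needed. The proof covers
every bandwidth regime and the companion theorem without noise. It also weakens
the conditions on the kernel, the threshold, and the jump activity.
\end{abstract}

\section{Introduction}

Let a log-price follow an It\^o semimartingale
\[
dX_t=\mu_t\,dt+\sigma_t\,dW_t+\text{jumps},
\]
observed at $n$ equally spaced times in a fixed interval. A natural estimator of
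the spot variance $c_\tau=\sigma_\tau^2$ is a kernel-weighted sum of the squared
returns near $\tau$. Such estimators were studied by \citet{FN}, \citet{FanWang}
and \citet{Kri}. A Central Limit Theorem (CLT) at the optimal rate is given in
\citet[Section 13.3]{JP} for one-sided uniform kernels, and \citet{FL} showed
that exponential kernels have a smaller asymptotic variance.

At the highest frequencies, prices are observed with microstructure noise. One
remedy is the pre-averaging method of \citet{PV} and \citet{JLMPV}. Its use for
spot volatility with a uniform window appears in \citet[Section 8.7]{AJ} and
\citet{Chen}. \citet{FW}, hereafter FW, combined pre-averaging with truncation
and a general two-sided kernel. Their main result, Theorem 2.2, is a stable CLT
that reaches the optimal rate $n^{-1/8}$ in the presence of leverage and of
jumps of infinite variation. \citet{LL} treat a different estimator, based on
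characteristic functions, and \citet{BFZ} treat more active jumps without noise.

The only proof of FW's theorem that we know is the original one. It splits the
error into five terms, cuts the leading term into big and small blocks, freezes
the volatility on each block, and passes to a double limit. Along the way it
calls on Theorem 2.2.15 and Lemmas 16.3.9 and 16.5.12--16.5.15 of \citet{JP}, on
an expansion from \citet{FL}, and on a truncation estimate from \citet{Chen}.

The purpose of this paper is to replace that proof by a direct one. Beyond
localization, we use only It\^o's formula and the Burkholder--Davis--Gundy (BDG)
inequalities. The proof rests on three observations.

First, a pre-averaged return is a linear form in the pairs (Brownian increment,
noise), and these pairs are martingale differences. In its square, the diagonal
terms and the bias correction give the spot variance with negligible error, one
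window at a time. The off-diagonal terms already form a martingale, so the
overlap of the windows calls for no blocking.

Second, the variance of this martingale concentrates near $\tau$. For a bounded
variable $U$ and any filtration $(\G_t)$, the monotone function
$t\mapsto\E[\E(U|\G_t)^2]$ has one-sided limits at $\tau$. Thus almost no
information about $U$ arrives just before or just after $\tau$. This gives
stable convergence with no orthogonality conditions to check.

Third, a pointwise inequality removes the jumps and the truncation from all
versions of the estimator at once. It leaves one cross term, which is a product
of orthogonal martingales.

Several ingredients are known. Treating a noise-robust estimator as a quadratic
form with a martingale as its leading part is familiar for integrated
volatility; see \citet{Zhang}, \citet{BHLS} and, for pre-averaging, \citet{CKP}
and especially \citet{Koike13}. Our martingale CLT uses the product of
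\citet{McL} in the manner of \citet[Chapter 3]{HH}. The idea of obtaining
stability from a shrinking window appears, for one-sided windows, in
\citet[Section 13.3]{JP}. The representation of the smoothing error through the
tail integral of the kernel is that of \citet{FL}, and the separation of small
and large jumps is standard.

Section \ref{sec:setting} states the results and compares them with those of FW.
Section \ref{sec:concl} concludes. Appendix \ref{app:tools} contains three
lemmas, from which Appendices \ref{app:clean} and \ref{app:noisy} derive the
theorems without and with noise. The last two appendices are independent of each
other.

\section{Setting, Estimators, and Main Results}\label{sec:setting}

On a filtered space $(\Omega^{(0)},\F^{(0)},(\F^{(0)}_t),\PP^{(0)})$, let
\begin{align*}
X_t&=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s
 +(\delta\one_{\{|\delta|\le1\}})\star(\pp-\qq)_t
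 +(\delta\one_{\{|\delta|>1\}})\star\pp_t,\\
c_t=\sigma_t^2&=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dB_s
 +\tilde\delta\star(\pp-\qq)_t .
\end{align*}
Here $W$ and $B$ are Brownian motions with $d\langle W,B\rangle_t=\rho_t\,dt$,
$\pp$ is a Poisson random measure with compensator $\qq=ds\otimes\lambda(dz)$,
and $\star$ denotes integration against a random measure. The drifts are
progressively measurable and $\delta,\tilde\delta$ are predictable. The processes
$\sigma,\tilde\sigma,\rho$ are adapted and c\`adl\`ag.\footnote{FW use the
c\`adl\`ag property of $\sigma$ in their proofs without listing it. It is
automatic when $\sigma=\sqrt c$.}

\begin{assumption}\label{as:X}
For some $r\in[0,2]$ there are stopping times $T_l\uparrow\infty$, constants
$C_l$, and functions $\Gamma_l,\Lambda_l\ge0$ with
$\int(\Gamma_l^r+\Lambda_l^2)\,d\lambda<\infty$, such that for $t\le T_l$,
\[
|\mu_t|+|\sigma_t|+|\tilde\mu_t|+|\tilde\sigma_t|\le C_l,\qquad
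|\delta(t,z)|\wedge1\le\Gamma_l(z),\qquad
|\tilde\delta(t,z)|\wedge1\le\Lambda_l(z).
\]
\end{assumption}

If this holds for $r$, it holds for every larger $r\le2$.

\begin{assumption}\label{as:K}
The kernel $K:\mathbb R\to\mathbb R$ has bounded variation, $\int K=1$, and
$|K(x)|\le C(1+|x|)^{-2}$.
\end{assumption}

Every kernel allowed by FW satisfies Assumption \ref{as:K}, and so do
discontinuous kernels such as the uniform ones. Put
\[
L(x)=\one_{\{x>0\}}\int_x^\infty K(y)\,dy-\one_{\{x\le0\}}\int_{-\infty}^xK(y)\,dy .
\]

Fix $\tau\in(0,T)$. Let $\Delta_n=T/n$, $t_i=i\Delta_n$, and
$\Delta_iU=U_{t_i}-U_{t_{i-1}}$ for a process $U$. The bandwidth is
$b_n=m_n\Delta_n$, where $m_n\to\infty$ and $b_n\to0$, and $K_b(x)=K(x/b)/b$.
For a c\`adl\`ag process $U$ we write
\[
U_\tau^x=U_{\tau-}\ \text{ if }x<0,\qquad U_\tau^x=U_\tau\ \text{ if }x\ge0 .
\]
The arrow $\stab$ denotes stable convergence with respect to the full
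$\sigma$-field $\F$, which includes the noise when there is any. The limit
variables $Z^{(0)}_\tau,Z_\tau,Z'_\tau$ live on an extension of the space. Given
$\F$, they are independent, centered and normal, and
\begin{equation}\label{eq:var0}
\operatorname{Var}(Z_\tau^{(0)}|\F)=2c_\tau^2\int K(x)^2dx,\qquad
\operatorname{Var}(Z'_\tau|\F)=\int L(x)^2(\tilde\sigma^x_\tau)^2dx .
\end{equation}
The variance of $Z_\tau$ is given in \eqref{eq:var1} below.

\subsection{Observations without noise}

Let $v_n=\alpha\Delta_n^\varpi$, with $\alpha>0$ and $\varpi\in(0,\frac12)$. The
untruncated and truncated estimators are
\[
\sum_{i=1}^nK_{b_n}(t_{i-1}-\tau)(\Delta_iX)^2
\quad\text{and}\quad
\sum_{i=1}^nK_{b_n}(t_{i-1}-\tau)(\Delta_iX)^2\one_{\{|\Delta_iX|\le v_n\}} .
\]

\begin{theorem}\label{thm:clean}
Let Assumptions \ref{as:X} and \ref{as:K} hold, and let
$m_n\sqrt{\Delta_n}\to\beta\in[0,\infty]$. Suppose that one of the following
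holds:
\begin{enumerate}
\item[(a)] $X$ is continuous and $\hat c_\tau$ is either estimator;
\item[(b)] $\hat c_\tau$ is untruncated, $m_n\Delta_n^a\to\beta'\in(0,\infty)$
for some $a\in(0,1)$, and $r<\frac43\vee\frac2{1+a}$;
\item[(c)] $\hat c_\tau$ is truncated, $r\in(0,2)$, and
$v_n^{2-r}=O\big(m_n^{-1/2}+b_n^{1/2}\big)$.
\end{enumerate}
Then
\[
\sqrt{m_n}\,(\hat c_\tau-c_\tau)\stab Z^{(0)}_\tau+\beta Z'_\tau
\ \text{ if }\beta<\infty,\qquad
b_n^{-1/2}(\hat c_\tau-c_\tau)\stab Z'_\tau\ \text{ if }\beta=\infty .
\]
\end{theorem}

\begin{remark}
When $m_n\asymp\Delta_n^{-a}$, the condition in (c) reads
$\varpi\ge\frac{a\wedge(1-a)}{2(2-r)}$. Theorem 2.1 of FW asks for strict
inequality and for a further bound on $r$. At $a=\frac12$ their range $r<4/3$
thus becomes $r<3/2$. \citet{BFZ} reached $3/2$ earlier for jumps of
tempered stable type, by expanding truncated moments.

FW word their Theorem 2.1 for $\tau\in[0,T]$. At an endpoint a two-sided kernel
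loses part of its mass, and the estimator is in general inconsistent. If $K$
vanishes on the half-line that points out of $[0,T]$, our proof applies at the
endpoint without change.
\end{remark}

\subsection{Observations with noise}

We now observe $Y_{t_i}=X_{t_i}+\epsilon_{t_i}$, on an extension
$(\Omega,\F,\PP)$ of the original space.

\begin{assumption}\label{as:noise}
Given $\F^{(0)}$, the variables $\epsilon_t$ are independent and centered, and
the conditional law of $\epsilon_t$ is $\F_t^{(0)}$-measurable. For each $p>0$
the process $\E(|\epsilon_t|^p|\F^{(0)})$ is locally bounded, and
$\gamma_t=\E(\epsilon_t^2|\F^{(0)})$ is c\`adl\`ag.
\end{assumption}

Take integers $k_n$ with $k_n\sqrt{\Delta_n}\to1/\theta\in(0,\infty)$, and let
$v_n=\alpha(k_n\Delta_n)^\varpi$ with $\alpha>0$ and $\varpi\in(0,\frac12)$. The
weight function $g$ is continuous, vanishes outside $(0,1)$, is piecewise $C^1$
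with piecewise Lipschitz derivative, and has $\int g^2=1$. Set $g_p=g(p/k_n)$,
$\varphi_n=\sum_pg_p^2=k_n+O(1)$, and, for $0\le j\le n-k_n$,
\[
\overline U_j=\sum_{p=1}^{k_n-1}g_p\,\Delta_{j+p}U,\qquad
\widehat U_j=\sum_{p=0}^{k_n-1}(g_{p+1}-g_p)^2(\Delta_{j+p+1}U)^2 .
\]
(Our index $j$ is FW's index minus one.) The three estimators have the form
\begin{equation}\label{eq:est}
\hat c_\tau=\frac1{\varphi_n}\sum_{j=0}^{n-k_n}K_{b_n}(t_j-\tau)\,f_j,
\end{equation}
where $f_j$ is one of
\[
\overline Y_j^2-\tfrac12\widehat Y_j,\qquad
\overline Y_j^2\one_{\{|\overline Y_j|\le v_n\}}-\tfrac12\widehat Y_j,\qquad
\big(\overline Y_j^2-\tfrac12\widehat Y_j\big)\one_{\{|\overline Y_j|\le v_n\}} .
\]
The last two give the truncated estimators. Let
$\phi_1(s)=\int g'(t)g'(t-s)\,dt$, $\phi_2(s)=\int g(t)g(t-s)\,dt$,
$\Phi_{ij}=\int_0^1\phi_i\phi_j$, and
\begin{equation}\label{eq:var1}
\begin{gathered}
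\operatorname{Var}(Z_\tau|\F)=\int K(x)^2\,\Theta(c_\tau,\gamma^x_\tau)\,dx,\\
\Theta(c,\gamma)=4\big(\Phi_{22}c^2/\theta+2\Phi_{12}c\gamma\theta
+\Phi_{11}\gamma^2\theta^3\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:noisy}
Let Assumptions \ref{as:X}--\ref{as:noise} hold, and let
$m_n\sqrt{\Delta_n}\to\infty$ and $m_n\Delta_n^{3/4}\to\beta\in[0,\infty]$.
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $X$ is continuous and $\hat c_\tau$ is any of the three estimators;
\item[(b)] $\hat c_\tau$ is either truncated estimator, $r\in(0,2)$, and
\begin{equation}\label{eq:thr}
v_n^{2-r}=O\big(\sqrt{k_n/m_n}+\sqrt{b_n}\big).
\end{equation}
\end{enumerate}
Then
\[
m_n^{1/2}\Delta_n^{1/4}(\hat c_\tau-c_\tau)\stab Z_\tau+\beta Z'_\tau
\ \text{ if }\beta<\infty,\qquad
b_n^{-1/2}(\hat c_\tau-c_\tau)\stab Z'_\tau\ \text{ if }\beta=\infty .
\]
\end{theorem}

\begin{remark}
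Case (a) is part 1 of FW's Theorem 2.2. When $m_n\asymp\Delta_n^{-a}$ with
$a\in(\frac12,1)$, condition \eqref{eq:thr} reads
\[
\varpi\ge\frac{(a-\frac12)\wedge(1-a)}{2-r}.
\]
Parts 2 and 3 of FW's theorem both assume this bound, together with upper bounds
on $r$ that force $r<2$. Hence case (b) contains both parts. The extra
restrictions on $r$ and $\varpi$ in their part 3 are not needed: both truncated
estimators reach the rate $\Delta_n^{1/8}$ whenever $r<3/2$.
\end{remark}

\begin{remark}
FW write $\gamma_\tau$ and $\tilde\sigma_\tau$ on both half-lines in
\eqref{eq:var0} and \eqref{eq:var1}. Their formulas agree with ours unless one
of these processes jumps at $\tau$ with positive probability, which can happen
for at most countably many $\tau$. At such a time their formulas need the
correction made here. For example, independent normal noise with variance
$\gamma_t=1+\one_{\{t\ge\tau\}}$ satisfies Assumption \ref{as:noise}, and the
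left half of the kernel sees the variance $1$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The limit theory of these estimators reduces to a computation of second moments
for one martingale. The overlap of the pre-averaging windows only affects the
coefficients of that martingale, and stability follows from the local nature of
the estimator. The proof uses the fact that the estimator is quadratic in the
returns. For other functions of pre-averaged returns, block splitting remains
the general tool.

\appendix

\section{Three Lemmas}\label{app:tools}

\subsection{Notation and preliminary estimates}

We write $\Delta,k,m,b,v$ without the index $n$, take $n$ large, and let $C$
denote constants that do not depend on $n,i,j$. The setting without noise is
included in \eqref{eq:est} by taking
\[
k=\varphi_n=1,\qquad \epsilon=0,\qquad \overline U_j=\Delta_{j+1}U,\qquad
\widehat U_j=0 .
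\]
In both settings $k/m\to0$. Put $u=k\Delta$ and
\[
\kappa_n=\sqrt{k/m}+\sqrt b=\sqrt{u/b}+\sqrt b\ \ge\ 2u^{1/4}.
\]
All the normalizing factors in the two theorems are $O(1/\kappa_n)$. So terms
that are $o_P(\kappa_n)$, and in particular those that are $O_P(\sqrt u)$, are
negligible.

\paragraph{Localization.}
Fix $q\ge8$ with $(q-2)(\frac12-\varpi)\ge\frac12$. Stop $c$ at a localizing
time, switch off $\mu$, $\delta$ and the noise from that time on, and delete the
jumps of $X$ that exceed a large constant. Outside an event of arbitrarily small
probability, this changes nothing on $[0,T]$ \citep[cf.][Section 4.4.1]{JP}. The
stopped $c$ is bounded, and hence so are its jumps. We may therefore assume that
$\mu,\sigma,\tilde\mu,\tilde\sigma$ and $\E(|\epsilon_t|^q|\F^{(0)})$ are
bounded, and that
\[
|\delta|\le\Gamma,\qquad|\tilde\delta|\le\Lambda,\qquad
\Gamma,\Lambda\text{ bounded},\qquad\int(\Gamma^r+\Lambda^2)\,d\lambda<\infty .
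\]
If $X$ is continuous we take $\Gamma=0$. Note that $|\rho|\le1$ and
$\|X_t-X_s\|_2+\|c_t-c_s\|_2\le C|t-s|^{1/2}$.

\paragraph{Martingale differences.}
Let $\G_t=\F_t^{(0)}\vee\sigma(\epsilon_s:s\le t)$ and
$\E_i=\E(\,\cdot\,|\G_{t_i})$, with $\E_i=\E$ for $i<0$. The conditional law of
$(\epsilon_s)_{s\le t}$ given $\F^{(0)}$ is $\F^{(0)}_t$-measurable, so
$(\F_t^{(0)})$-martingales are $(\G_t)$-martingales. With $X^c=\int\sigma\,dW$,
set
\[
\xi_i=\Delta^{-1/2}\Delta_iX^c,\qquad
\eta_i=\Delta^{-1/2}\int_{t_{i-1}}^{t_i}\tilde\sigma_t\,dB_t,\qquad
\epsilon_i=\epsilon_{t_i},
\]
and $\xi_0=0$. These are martingale differences for $(\G_{t_i})$, bounded in
$L^q$. If variables $U_i$ and $U_j$ are orthogonal whenever $|i-j|>k$, then
$2|U_iU_j|\le U_i^2+U_j^2$ gives
\begin{equation}\label{eq:band}
\E\Big(\sum_iU_i\Big)^2\le3k\sum_i\E U_i^2 .
\end{equation}

\paragraph{Kernel weights.}
Let $x_i=(t_i-\tau)/b$, a grid of mesh $1/m$, and $w_i=(1+|x_i|)^{-1}$. Put
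$K_j=K(x_j)$ for $0\le j\le n-k$, and $K_j=0$ otherwise. Then
\begin{equation}\label{eq:w}
|K_j|\le Cw_j^2,\qquad \sum_iw_i^p\le C_p\,m\quad(p>1),\qquad
\sum_{i=0}^nw_i\le Cm\log(1/b).
\end{equation}
For a sequence $(U_j)$ write $\A(U)=m^{-1}\sum_jK_jU_j$, so that
$\E|\A(U)|\le C\max_j\E|U_j|$. In $\A(c)$, the sequence is $(c_{t_j})$. The
estimator \eqref{eq:est} satisfies $(\varphi_n/k)\,\hat c_\tau=\A(f)/u$.

For $x\in\mathbb R$, let $i(x)$ be the index $i$ with $x_{i-1}<x\le x_i$. If
$x\ne0$ and $i=i(x)$, the interval $[t_{i-k},t_i]$ approaches $\tau$ from one
side, because $k/m\to0$. So for every bounded c\`adl\`ag process $U$,
\begin{equation}\label{eq:freeze}
\sup_{t_{i-k}\le t\le t_i}|U_t-U_\tau^x|\longrightarrow0
\quad\text{in every }L^p,\ p<\infty .
\end{equation}
Also $c^x_\tau=c_\tau$ a.s., since $\pp$ has no fixed atoms in time.

\subsection{A central limit theorem for martingales concentrated at one time}

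In the next two lemmas, $V(x)$ is a jointly measurable random function.

\begin{lemma}\label{lem:clt}
For each $n$, let $\chi_1,\dots,\chi_n$ be martingale differences with
$\|\chi_i\|_4\le Cw_i$. Suppose that for almost every $x$,
$\E_{i-k}\chi_i^2\to V(x)$ in $L^1$ along $i=i(x)$. Then $m^{-1/2}\sum_i\chi_i$
converges stably to a variable that, given $\F$, is centered normal with
variance $V=\int V(x)\,dx$.
\end{lemma}

\begin{proof}
Let $a_i=\chi_i/\sqrt m$, with $\chi_i=0$ for $i\notin\{1,\dots,n\}$. By
dominated convergence,
\[
\sum_i\E_{i-k}a_i^2=\int\E_{i(x)-k}\chi_{i(x)}^2\,dx\longrightarrow V
\quad\text{in }L^1 .
\]
By \eqref{eq:band}, $\sum_i(a_i^2-\E_{i-k}a_i^2)$ has second moment at most
$Ck/m$. Moreover $\sum_i\E|a_i|^3\le Cm^{-1/2}$. Hence
\begin{equation}\label{eq:qv}
\sum_ia_i^2\to V\quad\text{and}\quad\sum_i|a_i|^3\to0\quad\text{in probability}.
\end{equation}

Fix $\ell>0$. Put $a_i'=a_i\one_{\{\sum_{j<i}a_j^2\le\ell\}}$ and
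$\Pi_i=\prod_{j\le i}(1+\ii a'_j)$. This is a martingale starting at $1$. Since
$|1+\ii a|^2\le e^{a^2}$, its increments $\pi_i=\ii\,\Pi_{i-1}a_i'$ satisfy
$|\pi_i|\le e^{\ell/2}|a_i|$. In particular $\Pi_n$ is bounded in $L^2$. We claim
that
\begin{equation}\label{eq:weak}
\E(U\Pi_n)\to\E U\quad\text{for every bounded real $\F$-measurable }U .
\end{equation}

Let $I_-$ and $I_+$ be the sets of indices $i$ for which $[t_{i-1},t_i]$ lies in
$(\tau-\sqrt b,\tau)$ and in $(\tau,\tau+\sqrt b)$, respectively. The remaining
indices do not matter, because
\[
\sum_{i\notin I_-\cup I_+}\E|\pi_i|^2
\le\frac Cm\sum_{i\notin I_-\cup I_+}w_i^2\le C\Big(\sqrt b+\frac1m\Big)\to0 .
\]
Let $I$ be $I_-$ or $I_+$, and let $[s,t]$ be the union of its intervals. Put
$N_t=\E(U|\G_t)$ and $F(t)=\E N_t^2$. The sum $\sum_{i\in I}\pi_i$ is
$\G_t$-measurable, centered given $\G_s$, and bounded in $L^2$. Therefore
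\[
\Big|\E\Big(U\sum_{i\in I}\pi_i\Big)\Big|
=\Big|\E\Big((N_t-N_s)\sum_{i\in I}\pi_i\Big)\Big|\le C\sqrt{F(t)-F(s)} .
\]
This tends to $0$, since $F$ is bounded and monotone and $s,t$ tend to $\tau$
strictly from the same side. This proves \eqref{eq:weak}.

Now $e^{\ii a}=(1+\ii a)\exp(-a^2/2+O(|a|^3))$ for real $a$. By \eqref{eq:qv},
\[
\big(e^{\ii\sum_ia_i}-\Pi_ne^{-V/2}\big)\one_{\{V<\ell\}}\to0
\]
in probability, and also in $L^1$ because it is bounded in $L^2$. Apply
\eqref{eq:weak} to $Ue^{-V/2}\one_{\{V<\ell\}}$ and let $\ell\to\infty$. We get
$\E(Ue^{\ii\sum_ia_i})\to\E(Ue^{-V/2})$. The same argument applies to every real
multiple of $(\chi_i)$, which proves the lemma.
\end{proof}

\subsection{The smoothing error}

\begin{lemma}\label{lem:smooth}
For each $n$, let $\zeta_1,\dots,\zeta_n$ be martingale differences with
$\|\zeta_i\|_4\le Cw_i$. Suppose that for almost every $x$, along $i=i(x)$,
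\begin{equation}\label{eq:two}
\E_{i-k}\zeta_i^2\to V(x)\quad\text{and}\quad
\E_{i-k}(\zeta_i\eta_i)\to0\quad\text{in }L^1 .
\end{equation}
Then
\[
\A(c)+\frac{\sqrt k}m\sum_i\zeta_i
=c_\tau+\sqrt{k/m}\,S_n+\sqrt b\,S_n'+o_P(\kappa_n),
\qquad (S_n,S_n')\stab(S,Z'_\tau),
\]
where, given $\F$, $S$ is centered normal with variance $\int V(x)\,dx$ and is
independent of $Z_\tau'$.
\end{lemma}

\begin{proof}
Let $L_i=m^{-1}\sum_{j\ge i}K_j$ if $x_i>0$, and $L_i=-m^{-1}\sum_{j<i}K_j$ if
$x_i\le0$. Since $K$ has bounded variation, its Riemann sums over any interval
have error $O(1/m)$. Together with the decay of $K$, this gives
\[
\A(1)=1+O(1/m+b),\qquad|L_i|\le Cw_i,\qquad L_{i(x)}\to L(x)\quad(x\ne0).
\]
Let $\tau_n$ be the last sampling time not after $\tau$. Summation by parts gives
\[
\A(c)=c_{\tau_n}\A(1)+\sum_{i=1}^nL_i\,\Delta_ic,
\]
and $c_{\tau_n}\A(1)-c_\tau=O_P(\sqrt\Delta+1/m+b)=o_P(\kappa_n)$.

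The Brownian part of $c$ contributes $\sqrt b\,S_n'$ to the last sum, where
$S_n'=m^{-1/2}\sum_iL_i\eta_i$. For the other parts, fix $h>0$ and use
\eqref{eq:w}. The compensated jumps with $\Lambda\le h$ contribute a term with
second moment at most $Cb\int_{\{\Lambda\le h\}}\Lambda^2d\lambda$. The drift and
the compensated jumps with $\Lambda>h$ have increments of $L^1$ norm at most
$C_h\Delta$, so they contribute $O_P(b\log(1/b))$. Letting $n\to\infty$ and then
$h\to0$ shows that these parts together are $o_P(\sqrt b)$.

Finally, let $S_n=m^{-1/2}\sum_i\zeta_i$. For real $s_1,s_2$, put
$\chi_i=s_1\zeta_i+s_2L_i\eta_i$. By \eqref{eq:freeze},
$\E_{i-k}\eta_i^2\to(\tilde\sigma^x_\tau)^2$. With \eqref{eq:two}, this gives
$\E_{i-k}\chi_i^2\to s_1^2V(x)+s_2^2L(x)^2(\tilde\sigma_\tau^x)^2$. Lemma
\ref{lem:clt} and the Cram\'er--Wold device finish the proof.
\end{proof}

\subsection{Removing the jumps and the truncation}

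Let $y_j=\overline{X^c}_j+\overline\epsilon_j$. With noise, summation by parts
gives
\begin{equation}\label{eq:y}
y_j=\sqrt\Delta\sum_{p=0}^{k-1}(g_p\,\xi_{j+p}+h_p\,\epsilon_{j+p}),\qquad
h_p=-\frac{g_{p+1}-g_p}{\sqrt\Delta},
\end{equation}
and $|h_p|\le C$ because $g$ is Lipschitz. By the BDG, Minkowski and
Cauchy--Schwarz inequalities, in both settings,
\begin{equation}\label{eq:mom}
\E|y_j|^q+\E\,\widehat\epsilon_j^{\,q/2}\le Cu^{q/2},\qquad
\E|\widehat Y_j-\widehat\epsilon_j|\le Cu\sqrt\Delta .
\end{equation}

\begin{lemma}\label{lem:jump}
Suppose that $X$ is continuous, or that the estimator is truncated, $r\in(0,2)$
and $v^{2-r}=O(\kappa_n)$. Then
$\A(f)/u=\A(y^2-\frac12\widehat\epsilon\,)/u+o_P(\kappa_n)$.
\end{lemma}

\begin{proof}
Put
\[
\psi_n=\int(\Gamma\wedge v)^2d\lambda
+\sqrt u\,\Big(1+\int_{\{\Gamma>v\}}\Gamma\,d\lambda\Big).
\]
Then $\psi_n=o(\kappa_n)$. This is clear if $\Gamma=0$. Otherwise, the first term
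is at most $v^{2-r}\int(\Gamma\wedge v)^rd\lambda=o(v^{2-r})$. The second is at
most $C\sqrt u\,(1+v^{1-r})=O(\sqrt u)+o(v^{2-r})$, because $\sqrt u/v\to0$.

Write $X=X_0+X^c+M+J+D$, where
\[
M=(\delta\one_{\{\Gamma\le v\}})\star(\pp-\qq),\qquad
J=(\delta\one_{\{\Gamma>v\}})\star\pp,
\]
and $D$ is absolutely continuous with $|D'|\le C\psi_n/\sqrt u$. Then
\begin{equation}\label{eq:parts}
\E\overline M_j^2\le Cu\psi_n,\qquad|\overline D_j|\le C\sqrt u\,\psi_n,\qquad
v^2\,\PP(\overline J_j\ne0)\le v^2u\,\lambda(\Gamma>v)\le u\psi_n .
\end{equation}
Let $z_j=\overline M_j+\overline D_j$, so that
$\overline Y_j=y_j+z_j+\overline J_j$, and let
\[
R_j=z_j^2+v^2\one_{\{\overline J_j\neq0\}}
+v^{2-q}\big(|y_j|^q+\widehat\epsilon_j^{\,q/2}\big).
\]
We claim the pointwise bound
\begin{equation}\label{eq:point}
\big|f_j-\big(y_j^2+2y_jz_j-\tfrac12\widehat\epsilon_j\big)\big|
\le CR_j+|\widehat Y_j-\widehat\epsilon_j| .
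\end{equation}
The last term pays for replacing $\widehat Y_j$ by $\widehat\epsilon_j$ in $f_j$,
so make this replacement. If $\overline J_j=0$ and nothing is truncated, the left
side equals $z_j^2$. This covers the untruncated estimator when $X$ is
continuous. In every other case $\overline J_j\ne0$, or $|y_j|>v/2$, or
$|z_j|>v/2$, so that $v^2\le CR_j$. The left side is then at most
$v^2+2y_j^2+z_j^2+\widehat\epsilon_j$. This is at most $CR_j$, since
$t^2\le v^2+v^{2-q}|t|^q$ for all real $t$. This proves \eqref{eq:point}.

The choice of $q$ gives $v^{2-q}u^{q/2}\le Cu^{3/2}\le Cu\psi_n$. By
\eqref{eq:mom} and \eqref{eq:parts}, both $|y_j\overline D_j|$ and the right side
of \eqref{eq:point} have expectation at most $Cu\psi_n$. It remains to show that
$\A(y\overline M)/u=o_P(\kappa_n)$.

The variables $\overline{X^c}_j$ and $\overline M_j$ are the terminal values of
martingales $P$ and $Q$ on $[t_j,t_{j+k}]$ that start at $0$. Here $P$ is
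continuous, $Q$ is purely discontinuous, $d\langle P\rangle\le C\,dt$ and
$d\langle Q\rangle\le C\psi_n\,dt$. So $PQ=\int P\,dQ+\int Q_-\,dP$ is a
martingale, with second moment at most $Cu^2\psi_n$. Given
$\F^{(0)}$ and $(\epsilon_s)_{s<t_j}$, the variable $\overline\epsilon_j$ is
centered with variance at most $Cu$. It follows that
\[
\E_{j-1}(y_j\overline M_j)=0,\qquad\E(y_j\overline M_j)^2\le Cu^2\psi_n .
\]
Since $y_j\overline M_j$ is $\G_{t_{j+k}}$-measurable, \eqref{eq:band} gives
$\E\big(\A(y\overline M)/u\big)^2\le C\psi_nk/m=o(\kappa_n^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:clean}}\label{app:clean}

Here $k=1$, $u=\Delta$ and $y_{i-1}=\sqrt\Delta\,\xi_i$.

\subsubsection*{Step 1: Reduction to the continuous case}
We show that $\hat c_\tau=m^{-1}\sum_iK_{i-1}\xi_i^2+o_P(\kappa_n)$. In cases (a)
and (c) this is Lemma \ref{lem:jump}. In case (b) we may assume $r>1$, and the
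hypothesis says that $\nu=2/r-1$ exceeds $a\wedge\frac12$. Let $X'=X-X^c$. The
BDG inequality and the subadditivity of $t^{r/2}$ give
$\E|\Delta_iX'|^r\le C\Delta$. By subadditivity again and \eqref{eq:w},
\[
\E\Big|\frac1b\sum_iK_{i-1}(\Delta_iX')^2\Big|^{r/2}
\le Cb^{-r/2}\Delta\sum_iw_i^r\le Cb^{1-r/2},
\]
so this term is $O_P(b^\nu)=O_P(\Delta^{(1-a)\nu})$. By H\"older's inequality,
the cross term $b^{-1}\sum_iK_{i-1}\Delta_iX^c\Delta_iX'$ is
$O_P(\Delta^{\nu/2})$. Both are $o_P(\kappa_n)$, because
$\kappa_n\asymp\Delta^{(a\wedge(1-a))/2}$ and $\nu>a\wedge\frac12$.

\subsubsection*{Step 2: The martingale}
Let $\zeta_i=K_{i-1}(\xi_i^2-\E_{i-1}\xi_i^2)$, so that $\|\zeta_i\|_4\le Cw_i$.
Since $\|\E_{i-1}\xi_i^2-c_{t_{i-1}}\|_2\le C\sqrt\Delta$,
\[
\hat c_\tau=\A(c)+\frac1m\sum_i\zeta_i+o_P(\kappa_n).
\]
Let $x\ne0$ be a continuity point of $K$, and let $i=i(x)$ and $s=t_{i-1}$. By
\eqref{eq:freeze} and the BDG inequality,
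$\xi_i-\sigma_s\Delta_iW/\sqrt\Delta\to0$ in $L^4$. Hence
$\zeta_i-K(x)c_s\omega_i\to0$ in $L^2$, where
\[
\omega_i=\frac{(\Delta_iW)^2}\Delta-1=\frac2\Delta\int_s^{t_i}(W_t-W_s)\,dW_t .
\]
We have $\E_{i-1}\omega_i^2=2$. Because $\E_{i-1}(W_t-W_s)=0$, we also have
\[
\E_{i-1}(\omega_i\eta_i)=\frac2{\Delta^{3/2}}\,\E_{i-1}\int_s^{t_i}
(W_t-W_s)(\tilde\sigma_t\rho_t-\tilde\sigma_s\rho_s)\,dt,
\]
which tends to $0$ in $L^1$ by the Cauchy--Schwarz inequality and
\eqref{eq:freeze}. So \eqref{eq:two} holds with $V(x)=2c_\tau^2K(x)^2$. Since
$\sqrt{mb}=m\sqrt\Delta\to\beta$, Lemma \ref{lem:smooth} gives the theorem. \qed

\section{Proof of Theorem \ref{thm:noisy}}\label{app:noisy}

By Lemma \ref{lem:jump}, it suffices to study
$\A(y^2-\frac12\widehat\epsilon\,)/u$. Let $\Xi_i=(\xi_i,\epsilon_i)^\top$, with
$\Xi_i=0$ for $i<0$. Let $G_p=(g_p,h_p)^\top$, which vanishes unless $0\le p<k$.
By \eqref{eq:y},
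\begin{equation}\label{eq:square}
\frac{y_j^2-\frac12\widehat\epsilon_j}u
=\frac1k\Big(\sum_pG_p^\top\Xi_{j+p}\Big)^2
-\frac1{2k}\sum_ph_p^2(\epsilon_{j+p+1}-\epsilon_{j+p})^2 .
\end{equation}

\subsubsection*{Step 1: The diagonal terms}
The diagonal of the square and the last sum in \eqref{eq:square} combine to
\[
\frac1k\sum_p\Big[g_p^2\,\xi_{j+p}^2+2g_ph_p\,\xi_{j+p}\epsilon_{j+p}
+h_p^2\,\epsilon_{j+p}\epsilon_{j+p+1}
+\tfrac12h_p^2\,(\epsilon_{j+p}^2-\epsilon_{j+p+1}^2)\Big].
\]
This equals $c_{t_j}+O(\sqrt u)$ in $L^1$, uniformly in $j$, for three reasons.
Recall that $1/k\asymp u$.
\begin{itemize}
\item The sequences $\xi_i^2-\E_{i-1}\xi_i^2$, $\xi_i\epsilon_i$ and
$\epsilon_{i-1}\epsilon_i$ are martingale differences bounded in $L^2$. They
contribute $O(k^{-1/2})$.
\item We have $\|\E_{i-1}\xi_i^2-c_{t_j}\|_2\le C\sqrt u$ for $j<i\le j+k$, and
$k^{-1}\sum_pg_p^2=1+O(1/k)$.
\item The last term sums by parts to
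$(2k)^{-1}\sum_p(h_p^2-h_{p-1}^2)\epsilon_{j+p}^2$. This is $O(1/k)$, because
$g'$ has bounded variation and so $\sum_p|h_p-h_{p-1}|\le C$.
\end{itemize}

\subsubsection*{Step 2: The off-diagonal terms}
Apply $\A$ to the remaining terms of \eqref{eq:square}, and group each product
under the later of its two indices. Together with Step 1, this gives
\begin{equation}\label{eq:main}
\A(y^2-\tfrac12\widehat\epsilon\,)/u
=\A(c)+\frac{\sqrt k}m\sum_{i=1}^n\zeta_i+O_P(\sqrt u),
\end{equation}
where
\[
\zeta_i=\Xi_i^\top H_i,\qquad
H_i=\frac2{\sqrt k}\sum_{d=1}^{k-1}A_{i,d}\,\Xi_{i-d},\qquad
A_{i,d}=\frac1k\sum_pK_{i-p}\,G_pG_{p-d}^\top .
\]
Since $H_i$ is $\G_{t_{i-1}}$-measurable, the $\zeta_i$ are martingale
differences. Since $k\le m$, we have $|A_{i,d}|\le Cw_i^2$. The BDG inequality
gives $\|H_i\|_8\le Cw_i^2$, and hence $\|\zeta_i\|_4\le Cw_i$.

\subsubsection*{Step 3: The conditional variances}
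We verify \eqref{eq:two}. Let $x\ne0$ be a continuity point of $K$, and let
$i=i(x)$ and $s=t_{i-k}$. The step function $t\mapsto G_{\lfloor kt\rfloor}$
converges in $L^2(\mathbb R)$ to $G=(g,-\theta g')^\top$. Therefore
$\max_d|A_{i,d}-K(x)\Psi(d/k)|\to0$, where $\Psi$ is the continuous function
\[
\Psi(y)=\int G(t)G(t-y)^\top dt=
\begin{pmatrix}\phi_2(y)&\theta\phi_2'(y)\\
-\theta\phi_2'(y)&\theta^2\phi_1(y)\end{pmatrix}.
\]
Let $\Sigma_s=\diag(c_s,\gamma_s)$. The It\^o isometry, Assumption
\ref{as:noise} and \eqref{eq:freeze} give, in $L^2$ and uniformly in
$i-k<l\le i$,
\[
\E_{l-1}(\Xi_l\Xi_l^\top)=\Sigma_s+o(1),\qquad
\E_{l-1}(\Xi_l\eta_l)=(\sigma_s\tilde\sigma_s\rho_s,\,0)^\top+o(1).
\]
The leading terms are $\G_s$-measurable. Also $H_i$ is bounded in $L^4$ and
$\E_{i-k}H_i=0$. Conditioning first on $\G_{t_{i-1}}$, we obtain, in $L^1$,
\[
\E_{i-k}(\zeta_i\eta_i)=(\sigma_s\tilde\sigma_s\rho_s,\,0)\,\E_{i-k}H_i+o(1)=o(1).
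\]
In the same way, since the summands of $H_i$ are orthogonal given $\G_s$,
\begin{align*}
\E_{i-k}\zeta_i^2&=\tr\big(\Sigma_s\,\E_{i-k}(H_iH_i^\top)\big)+o(1)
=\frac4k\sum_{d=1}^{k-1}\tr\big(\Sigma_sA_{i,d}\Sigma_sA_{i,d}^\top\big)+o(1)\\
&\longrightarrow4K(x)^2\int_0^1\Big(c_\tau^2\,\phi_2^2
+2\theta^2c_\tau\gamma_\tau^x\,(\phi_2')^2
+\theta^4(\gamma_\tau^x)^2\phi_1^2\Big)\,dy .
\end{align*}
Now $\phi_2''=-\phi_1$ and $\phi_2'(0)=\phi_2(1)=0$, so integration by parts gives
$\int_0^1(\phi_2')^2=\Phi_{12}$ \citep[as noted in][Remark 3.1]{Koike16}. Thus
\eqref{eq:two} holds with $V(x)=\theta K(x)^2\,\Theta(c_\tau,\gamma_\tau^x)$.

\subsubsection*{Step 4: Conclusion}
Combine Lemma \ref{lem:jump}, \eqref{eq:main} and Lemma \ref{lem:smooth}, and use
$\varphi_n/k=1+O(u)$. We get
\[
\hat c_\tau-c_\tau=\sqrt{k/m}\,S_n+\sqrt b\,S_n'+o_P(\kappa_n),\qquad
(S_n,S_n')\stab(\sqrt\theta\,Z_\tau,\,Z_\tau').
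\]
Finally, $m^{1/2}\Delta^{1/4}\sqrt{k/m}\to\theta^{-1/2}$ and
$m^{1/2}\Delta^{1/4}\sqrt b=m\Delta^{3/4}\to\beta$. This proves the theorem when
$\beta<\infty$. When $\beta=\infty$, the same two limits show that
$\sqrt{k/m}=o(\sqrt b)$, so
$b^{-1/2}(\hat c_\tau-c_\tau)=S_n'+o_P(1)\stab Z'_\tau$. \qed

\end{document}
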